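# ON THE RATE OF STABILITY IN QUASICONVEX SEMI-INFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the feasible set of a quasiconvex system $g_t(x)\le s$, $t\in T$, in $n\ge2$ variables can move under perturbations at a typical level $s$. The index set is an arbitrary compact space and the feasible sets are bounded. If the constraints are sufficiently smooth in $x$ and $n\le6$, the feasible set is Lipschitz stable at almost every level. For $n\ge7$ this fails even for polynomials of degree at most three, and the best Hölder exponent is $1/k$, where $k$ is the largest odd integer not exceeding $(n-1)/2$. For merely continuous constraints the best exponent is $2/(n+1)$. For $n\ne5$, an integral test decides exactly which monotone corrections to this power can bound the mean rate from below.

*Key words and phrases:* Semi-infinite optimization, quasiconvexity, Hölder stability, nested convex sets

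## 1. INTRODUCTION

We study the family of semi-infinite problems

$$(P_s):\qquad \inf f(x)\quad\text{subject to}\quad g_t(x)\le s,\quad t\in T,$$

under the standing assumptions:

(A1) $x\in E^n$, $n\ge2$;

(A2) $T$ is a nonempty compact space;

(A3) $(x,t)\mapsto g_t(x)$ is continuous, and quasiconvex in $x$;

(A4) the level $s$ runs over a compact interval $J$, and for some $\delta_0>0$ the feasible set $X(s)$ is nonempty and bounded for all $s\in J'=J+[-\delta_0,\delta_0]$.

As in [8], a function $g$ is called *strictly quasiconvex* if $g(x)<g(y)$ forces $g<g(y)$ on the open segment between $x$ and $y$. Dugošija [8] showed that strict quasiconvexity and Slater's condition make the feasible set continuous in the data. He deduced stability of a nonempty bounded solution set when $f$ is continuous and quasiconvex. These results give no rate of convergence. To measure the rate, put

$$\rho(s,\delta)=d_H\big(X(s-\delta),X(s+\delta)\big),\qquad \bar\rho(\delta)=\int_J\rho(s,\delta)\,ds,\qquad 0<\delta\le\delta_0,$$

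where $d_H$ is the Hausdorff distance.

REMARK. The function $\rho$ controls all the perturbations allowed in [8]. Let $Q$ be a closed ball whose interior contains $X(s+\delta_0)$. Let $\tilde X$ be the feasible set, at level $s$, of quasiconvex functions which differ from the $g_t$ by at most $\delta$ on $Q$. Then $X(s-\delta)\subset\tilde X\cap Q\subset X(s+\delta)$, and the convex set $\tilde X$ cannot leave $Q$. Hence $d_H(\tilde X,X(s))\le\rho(s,\delta)$, and the optimal value of a 1-Lipschitz objective changes by at most $\rho(s,\delta)$. For a suitable linear objective, one of the shifts $s\pm\delta$ produces at least half of this change.

Our purpose is to find the best exponent $\alpha$ such that $\rho(s,\delta)=O(\delta^\alpha)$ for almost every $s$, whatever the system. Strict quasiconvexity is not assumed. The answer is:

| constraints | $2\le n\le6$ | $7\le n\le10$ | $11\le n\le14$ | … |
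|---|---|---|---|---|
| sufficiently smooth in $x$ | $1$ | $1/3$ | $1/5$ | … |
| continuous | $2/(n+1)$ | $2/(n+1)$ | $2/(n+1)$ | … |

In the continuous case we also find the critical logarithmic correction for $\bar\rho$. All the examples proving sharpness are strictly quasiconvex and satisfy Slater's condition.

Throughout,

$$d=n-1,\qquad p=\frac{n+1}2,\qquad q_n=\max\Big\{1,\frac4{n-1}\Big\},$$

and $k_n$ is the largest odd integer not exceeding $\max\{1,(n-1)/2\}$. A *dyadic* number is an integer power of 2. The letters $c,C$ denote positive constants which may change from line to line.

## 2. RATE OF STABILITY FOR CONTINUOUS CONSTRAINTS

In this section $q=q_n$ if $n\ne5$, and $q$ is any number greater than 1 if $n=5$.

THEOREM 1. *Under* (A1)–(A4):

(i) *$\rho(s,\delta)=o(\delta^{1/p})$ as $\delta\to0$, for almost every $s\in J$;*

(ii) $\displaystyle\int_0^{\delta_0}\Big(\frac{\bar\rho(\delta)^p}{\delta}\Big)^q\frac{d\delta}\delta<\infty.$

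*Conversely, let $\psi:(0,1]\to(0,1]$ be nondecreasing and let $J=[0,1]$.*

(iii) *If $\int_0^1\psi(\delta)\,d\delta/\delta<\infty$, some system has $\rho(s,\delta)^p\ge c\,\delta\psi(\delta)$ for every $s\in(0,1)$ and all small $\delta$.*

(iv) *If $\int_0^1\psi(\delta)^{q_n}d\delta/\delta<\infty$, some system has $\bar\rho(\delta)^p\ge c\,\delta\psi(\delta)$ for all small $\delta$.*

*The systems in* (iii) *and* (iv) *satisfy* (A1)–(A4) *and consist of one strictly quasiconvex constraint.*

The proof rests on two lemmas. Write

$$\Delta_yu(x)=u(x+3y)-3u(x+2y)+3u(x+y)-u(x).$$

For a finite chain of functions $u_0\le\dots\le u_M$, let $\nu(x,y,\tau)$ be the largest number of nonoverlapping index intervals $[i,i']$ with $|\Delta_y(u_{i'}-u_i)(x)|>\tau$.

The first lemma is proved by counting tangencies with parabolas. This idea is adapted from the use of the kinematic formula in the Heisenberg group in [7], [11].

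LEMMA 1. *Let $u_0\le\dots\le u_M$ be functions on $R$ vanishing outside $[-1,1]$, with $|u_i|\le1$, $|u_i'|\le1$ and $u_i'$ 1-Lipschitz. Then, with an absolute constant $C$,*

$$\sum_{\tau\ \mathrm{dyadic}}\tau^3\int_0^\infty\!\!\int_R\nu(x,h,\tau)\,dx\,\frac{dh}{h^5}\le C.$$

PROOF. By monotonicity $\nu\le16/\tau$, so $\nu=0$ for $\tau>16$. For each $h$, $\nu$ vanishes outside a set of points $x$ of measure at most 8. This settles the range $h>1$. For $h\le1$, only windows $[x,x+3h]\subset I=[-4,4]$ contribute.

Mollify the $u_i$ and join consecutive ones by convex combinations depending smoothly and monotonically on a parameter $s\in[0,M]$. Extend the family as a constant in $s$ beyond the endpoints, and add a small positive multiple of $s$. The inequality defining $\nu$ is strict. By Fatou's lemma we may therefore assume that $u_i=u(\cdot,i)$, where $u$ is smooth on $R^2$, $\partial_su>0$, $u(x,\cdot)$ maps onto $R$, $|u_x|,|u_{xx}|\le1$, and $|u|\le2$ for $0\le s\le M$.

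A *parabola* is a polynomial of degree at most two. Sets of parabolas are measured by Lebesgue measure on the coefficients. Let $\Gamma(x,h)$ be the set of parabolas $\gamma$ such that, for some $s\in[0,M]$, the numbers

$$z_j=\gamma(x+jh)-u(x+jh,s),\qquad j=0,1,2,3,$$

strictly alternate in sign.

*Step 1: a lower bound for $|\Gamma(x,h)|$.* Fix $x,h$ and put

$$a(s)=\Delta_hu(\cdot,s)(x),\qquad m(w)=w(x)+3w(x+h)+3w(x+2h)+w(x+3h).$$

The function $\mu(s)=m(u(\cdot,s))$ is strictly increasing, and $|a'|\le\mu'$. The numbers $\gamma(x)$, $\gamma(x+3h)$, $m(\gamma)$ are linear coordinates on the space of parabolas, in which our measure has density $ch^{-3}$.

Since $\Delta_h\gamma=0$, on the plane $m(\gamma)=\mu(s)$ we have $z_0+3z_2=a(s)/2$ and $3z_1+z_3=-a(s)/2$. So the signs alternate whenever $z_0$ and $-z_3$ lie strictly between $0$ and $a(s)/2$. This is a square of area $a(s)^2/4$. Consequently

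$$|\Gamma(x,h)|\ge ch^{-3}\int_0^Ma^2|a'|\,ds.$$

On an interval where $a$ changes by more than $\tau$, the integral of $|a'|$ over $\{|a|\ge\tau/4\}$ is at least $\tau/2$. Also, the sum of $\tau^2$ over dyadic $\tau\le4|a|$ is at most $Ca^2$. Hence

$$\sum_\tau\tau^3\nu(x,h,\tau)\le Ch^3|\Gamma(x,h)|.\tag{1}$$

*Step 2: tangencies.* If the $z_j$ alternate, then $|z_0|+3|z_1|+3|z_2|+|z_3|=|a(s)|\le2h^2$. Taking second differences gives $|\gamma''|\le3$. Moreover, $\gamma-u(\cdot,s)$ and its derivative both have zeros in $I$. Thus all the sets $\Gamma(x,h)$ lie in

$$\Gamma=\{\gamma:\ |\gamma''|\le3,\ |\gamma|\le C_0\text{ on }I\},$$

with an absolute constant $C_0$.

Define $F_\gamma$ on $I$ by $u(x,F_\gamma(x))=\gamma(x)$. Its critical points are the points where $\gamma$ is tangent to one of the graphs $u(\cdot,s)$. Send $(x,s,\lambda)$ to the parabola with $\gamma''=\lambda$ which is tangent to $u(\cdot,s)$ at $x$. In the coordinates $(\gamma(0),\gamma'(0),\gamma'')$ this map is

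$$(x,s,\lambda)\mapsto(u-xu_x+\lambda x^2/2,\ u_x-\lambda x,\ \lambda).$$

Its Jacobian has absolute value $|u_{xx}-\lambda|\,\partial_su$. The integral of this over $\{x\in I,\ |u|\le C_0,\ |\lambda|\le3\}$ is bounded by an absolute constant. By the area formula, for almost every $\gamma\in\Gamma$ the critical points cut $I$ into a finite number $P(\gamma)$ of *pieces*, on each of which $F_\gamma$ is monotone, and

$$\int_\Gamma P(\gamma)\,d\gamma\le C.\tag{2}$$

*Step 3: one parabola.* We claim that for such a $\gamma$

$$\iint_{\{(x,h):\ \gamma\in\Gamma(x,h)\}}\frac{dx\,dh}{h^2}\le14P(\gamma).\tag{3}$$

Write $F=F_\gamma$. On the set in (3), the values $F(x+jh)$ lie alternately below and above some $s$. Discard the null set where some $x+jh$ is critical.

Suppose first that at least two of the three parts of the window contain critical points. Then $x+h$ or $x+2h$ belongs to a piece of length $l<3h$. Each piece accounts for at most $\int_{l/3}^\infty2l\,h^{-2}dh=6$.

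Otherwise the critical points of the window all lie in its middle part, because three consecutive points $x+jh$ cannot belong to one piece. Then $x,x+h$ lie in a piece $A$ and $x+2h,x+3h$ lie in a piece $B$. Every piece between $A$ and $B$ is shorter than both. So the shorter of the two, and the side on which the other lies, determine the pair. There are therefore at most $2P(\gamma)$ pairs.

Fix a pair. The function $F$ has the same direction on $A$ and $B$, say increasing. Let $\alpha=\max A$ and $\beta=\min B$. Extend $F|_A$ to the left and $F|_B$ to the right by constants. The function

$$D(r)=F|_A(\alpha-r)-F|_B(\beta+r),\qquad r\ge0,$$

is nonincreasing. Put $r_0=\min\{\alpha-x-h,\ x+2h-\beta\}$. Then

$$D(r_0)\ge F(x+h)-F(x+2h)>0,\qquad D(2h)\le F(x)-F(x+3h)<0.$$

So $r_0\le r^*\le2h$, where $r^*=\sup\{r:D(r)>0\}$ depends only on the pair. The pair accounts for at most $\int_{r^*/2}^\infty2r^*h^{-2}dh=4$. This proves (3).

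The lemma follows from (1), (2), (3) and Fubini's theorem. ∎

After a change of scale, we assume in Lemma 2 and in the proof of (i), (ii) that all the sets $X(s)$, $s\in J'$, lie in the ball $|x|\le1/10$.

LEMMA 2. *There are a bounded nondecreasing function $V$ on $J'$ and a constant $C$ with the following property. For every dyadic $\varepsilon\le1$, let a number $W_\varepsilon>0$ and $N_\varepsilon$ nonoverlapping intervals $[s,s']\subset J'$ be given, such that*

$$d_H(X(s),X(s'))\ge\varepsilon,\qquad V(s')-V(s)\le W_\varepsilon.$$

*Then*

$$\sum_\varepsilon N_\varepsilon\,\varepsilon^p\,(\varepsilon^p/W_\varepsilon)^{q-1}\le C.\tag{4}$$

PROOF. *Passing to functions.* Fix a finite $1/10$-net of the unit sphere. For $e$ in the net, write points as $(\xi,z)\in e^\perp\times Re$. Over the disc $|\xi|<1/2$, the upper boundary of the 1-neighbourhood of $X(s)$ is the graph of

$$f_{e,s}(\xi)=\max_{(\xi',z')\in X(s)}\Big(z'+\sqrt{1-|\xi-\xi'|^2}\Big).$$

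This function is concave, and it is a maximum of functions with uniformly bounded Hessians. Its gradient is therefore Lipschitz, uniformly in $s$.

Let $\chi\ge0$ be smooth, supported in the disc, and equal to 1 for $|\xi|\le1/5$. The functions $u_{e,s}=\chi f_{e,s}$ are nondecreasing in $s$. Put $V(s)=\sum_e\int u_{e,s}$.

If $s<s'$ and $d_H(X(s),X(s'))\ge\varepsilon$, the two support functions differ by at least $\varepsilon$ at some unit vector $\omega$. Let $x'$ maximize $\langle\omega,\cdot\rangle$ on $X(s')$ and choose $e$ with $|e-\omega|\le1/10$. The projection $\xi$ of $x'+\omega$ on $e^\perp$ satisfies $|\xi|\le1/5$ and $u_{e,s'}(\xi)-u_{e,s}(\xi)\ge\varepsilon$.

It is enough to treat one $e$ and finitely many $\varepsilon$. We then have a finite chain of functions on $E^d$. For each $\varepsilon$ it has $N_\varepsilon$ nonoverlapping increments $w\ge0$ with $\max w\ge\varepsilon$ and $\int w\le W_\varepsilon$.

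Divide the chain by a fixed power of 2 and apply Lemma 1 on every line which meets the disc. Integration over the lines gives

$$\sum_\tau\tau^3\iint\nu(x,y,\tau)\,|y|^{-4-d}\,dx\,dy\le C.$$

Hence the numbers

$$S(h,\tau)=\tau^3h^{-4-d}\int_{|y|\le h}\int_{E^d}\nu(x,y,\tau)\,dx\,dy,\qquad h,\tau\text{ dyadic},$$

satisfy $\sum_{h,\tau}S(h,\tau)\le C$.

*Recovering an increment from its differences.* Let $A_hw(x)$ be the mean of $w(x)+\Delta_yw(x)$ over $|y|\le h$. The operator $A_h$ is a convolution whose kernel is bounded by $Ch^{-d}$ and supported in the ball of radius $3h$. For our increments,

$$|A_hw-w|\le Ch^2,\qquad |A_hw|\le Ch^{-d}W_\varepsilon.$$

Let $h_0\asymp\sqrt\varepsilon$ be the largest dyadic $h$ for which the first bound is at most $\varepsilon/4$. Let $h_1\asymp(W_\varepsilon/\varepsilon)^{1/d}$ be the smallest for which the second is at most $\varepsilon/4$. If $N_\varepsilon>0$, then $h_0<h_1$, since otherwise $w\le\varepsilon/2$.

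Convolutions commute, so

$$A_{h/2}-A_h=A_h(A_{h/2}-\mathrm{Id})-A_{h/2}(A_h-\mathrm{Id}).$$

Telescoping at a maximum point $x_w$ of $w$, we obtain

$$\frac\varepsilon2\le C\sum_{h_0<h\le h_1}h^{-2d}\int_{|y|\le h}\int_{|x-x_w|\le3h}|\Delta_yw(x)|\,dx\,dy.\tag{5}$$

*Summation.* For dyadic $h\in(h_0,h_1]$ put

$$\pi_h=\begin{cases}(h/h_1)^{d(q-1)},&d\le4,\\ (h_0/h)^{d-4},&d>4,\end{cases}\qquad \tau_h=c_1\varepsilon\,\pi_h^{1/4}.$$

The $\pi_h$ form a geometric progression bounded by 1. For small $c_1$, the points where $|\Delta_yw|\le2\tau_h$ therefore contribute at most $\varepsilon/4$ to (5). At any other point there is a dyadic $\tau\ge\tau_h$ with $\tau<|\Delta_yw|\le2\tau$.

Sum (5) over the $N_\varepsilon$ increments and multiply by $\varepsilon^{d/2}$. Since $p=1+d/2$,

$$N_\varepsilon\varepsilon^p\le C\sum_{h_0<h\le h_1}\ \sum_{\tau\ge\tau_h}\Big(\frac h{\sqrt\varepsilon}\Big)^{4-d}\Big(\frac\varepsilon\tau\Big)^2S(h,\tau).$$

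We have $(h_1/\sqrt\varepsilon)^d\asymp W_\varepsilon/\varepsilon^p$, and hence

$$(h/\sqrt\varepsilon)^{4-d}\le C\,(W_\varepsilon/\varepsilon^p)^{q-1}\pi_h.$$

Indeed, for $d<4$ this follows from $4-d=d(q-1)$, for $d=4$ from $h\ge c\sqrt\varepsilon$, and for $d>4$ from $q=1$. Finally, $\tau\ge\tau_h$ implies $\pi_h\le C\min\{1,(\tau/\varepsilon)^4\}$. So the term of (4) with index $\varepsilon$ is at most

$$C\sum_{h,\tau}\min\{(\varepsilon/\tau)^2,(\tau/\varepsilon)^2\}\,S(h,\tau).$$

Summation over dyadic $\varepsilon$ gives (4). ∎

PROOF OF THEOREM 1, (i) AND (ii). We use the following covering fact. For $L\subset J$, a maximal family of nonoverlapping intervals $[s-\delta,s+\delta]$ with $s\in L$ has at least $|L|/(4\delta)$ members.

(i) Fix a positive integer $A$. For small dyadic $\varepsilon$, let $L_\varepsilon$ be the set of $s\in J$ such that

$$\rho(s,A\varepsilon^p)\ge\varepsilon,\qquad V(s+A\varepsilon^p)-V(s-A\varepsilon^p)\le A^2\varepsilon^p.$$

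Lemma 2 gives $\sum_\varepsilon|L_\varepsilon|<\infty$. So, for every $A$, almost every $s$ lies in only finitely many $L_\varepsilon$.

Almost every $s$ is also a point of differentiability of $V$. If $A>2V'(s)$, the second inequality holds for small $\varepsilon$, so the first one eventually fails. Thus $\limsup_{\delta\to0}\rho(s,\delta)\delta^{-1/p}\le2A^{-1/p}$ for all large $A$.

(ii) Let $N(\varepsilon)$ be the largest number of nonoverlapping intervals $[s,s']\subset J'$ with $d_H(X(s),X(s'))\ge\varepsilon$. Among any $N$ such intervals, at least half have $V(s')-V(s)\le C/N$. By Lemma 2, the sequence $2^{-jp}N(2^{-j})$, $j\ge0$, belongs to $\ell^q$. We may assume that it is not zero. Its convolution with $2^{-|j|/4}$ is a positive majorant $(\theta_j)\in\ell^q$ with $2^{-1/4}\le\theta_{j+1}/\theta_j\le2^{1/4}$.

The set $\{s\in J:\rho(s,\delta)\ge2^{-i}\}$ has measure at most $4\delta\,2^{ip}\theta_i$. Since $\rho<1$ and $p-1\ge1/2$, for every $j$

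$$\bar\rho(\delta)\le C2^{-j}+C\delta\sum_{i\le j}2^{i(p-1)}\theta_i\le C2^{-j}(1+\delta\,2^{jp}\theta_j).$$

For $j\ge1$ put $\delta_j=2^{-jp}/\theta_j$. The ratios $\delta_j/\delta_{j+1}$ lie between $2^{p-1/4}$ and $2^{p+1/4}$. For $\delta_{j+1}\le\delta\le\delta_j$ we get $\bar\rho(\delta)^p/\delta\le C\theta_j$, and (ii) follows. ∎

Parts (iii) and (iv) are proved by two examples. In each we construct functions $u_s$ on $E^d$, $0\le s\le1$, supported in a fixed ball and with uniformly Lipschitz gradients. They are nondecreasing in $s$ and continuous in $s$ for the uniform norm.

Such a family yields a constraint as follows. Transfer $u_s$ to the unit sphere of $E^n$ by stereographic projection, and put

$$\mu_s(x)=|x|\big(1-\eta s-\eta u_s(x/|x|)\big).$$

For small $\eta>0$ these positively homogeneous functions are convex, because almost everywhere their Hessians are positive on $x^\perp$. Put $\mu_s=\mu_0/(1+s)$ for $-1<s<0$ and $\mu_s=\mu_1/s$ for $s>1$. Define $g(x)$ by $\mu_{g(x)}(x)=1$, with $g(0)=-1$.

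Then $\{g\le s\}=\{\mu_s\le1\}$ and $\{g<s\}=\{\mu_s<1\}$. Hence $g$ is continuous, quasiconvex and strictly quasiconvex, and $0$ is a Slater point. For $0\le s\le1$ the $\mu_s$ are uniformly Lipschitz, so

$$d_H(X(s),X(s'))\ge c\,\|u_{s'}-u_s\|_\infty,\qquad s,s'\in[0,1].\tag{6}$$

EXAMPLE 1. Let $\int_0^1\psi\,d\delta/\delta<\infty$. For $k\ge1$ put

$$M_k=2+\lfloor2^{kd}\psi(4^{-k})\rfloor,\qquad\delta_k=4^{-k}/M_k.$$

Since $\sum M_k2^{-kd}<\infty$, a bounded set contains nonoverlapping dyadic cubes $Q_{kj}$ of side $2^{-k}$, where $k\ge1$ and $1\le j\le M_k$. Let $b_{kj}$ be a rescaled copy, supported in $Q_{kj}$, of a fixed smooth function with values in $[0,1]$ and maximum 1. Let $\chi\ge0$ be a smooth compactly supported function equal to 1 on all the cubes.

Let $\phi_k$ have period $4^{-k}$, rise linearly from 0 to 1 on $[0,\delta_k]$, and return linearly to 0 on the rest of the period. Define

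$$u_s=2s\chi+\sum_{k,j}4^{-k}\phi_k(s-j\delta_k)\,b_{kj}.$$

The gradients are uniformly Lipschitz. The family is nondecreasing, since $4^{-k}\phi_k'\ge-2$. Every interval of length $2\delta_k$ contains a full rise of one of the functions $\phi_k(\cdot-j\delta_k)$.

Given a small $\delta\le\min\{s,1-s\}$, let $k$ be the first index with $\delta_k\le\delta$. By (6),

$$\rho(s,\delta)^p\ge c\,4^{-(k-1)p}\ge c\,\delta_{k-1}\psi(4^{-(k-1)})\ge c\,\delta\psi(\delta).$$

This proves (iii), and also (iv) for $n\ge5$.

EXAMPLE 2. Let $n\le4$ and $\int_0^1\psi^{4/d}d\delta/\delta<\infty$. Now perturbations of different scales will overlap, and a martingale will keep the second derivatives bounded. Put $m=2^{d+1}$ and, for $k\ge0$,

$$\kappa_k=\max_{0\le i\le k}2^{i-k}\psi(m^{-i})^{2/d},\qquad\varepsilon_k=\kappa_km^{-2k},\qquad v_k=\varepsilon_km^{-kd}.$$

Then $(\kappa_k)\in\ell^2$ and $\kappa_k/2\le\kappa_{k+1}\le\kappa_k$.

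Let $B$ be the fourfold convolution of the indicator of $[0,1]^d$. It has integral 1 and Lipschitz second derivatives. It is a positive combination of at most $(4m)^d$ functions $B(mx-j)$, $j\in Z^d$.

We define *blocks* of generation $k$, which are functions $HB(m^kx-j)$ with $0<H\le\varepsilon_k$. The only block of generation 0 is $\varepsilon_0B$. To obtain the children of a block of generation $k$, expand it in the functions $B(m^{k+1}x-j)$. Cut each term with coefficient $H'$ into $\lceil H'/\varepsilon_{k+1}\rceil$ equal parts, and list the parts in any order. Each generation is ordered lexicographically and has total integral $v_0$.

If generation $k$ has $N_k$ blocks, then $N_{k+1}\le v_0/v_{k+1}+(4m)^dN_k$. By induction $N_kv_k\le2v_0$. So the blocks with $H<\varepsilon_k/8$ carry at most a quarter of the total integral.

For a block $b$ of generation $k$, let $U_b$ be the sum of the preceding blocks of that generation. Define the matrix

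$$Z(b)=\frac{\int b\,D^2(U_b+b/2)}{\int b}.$$

If $b'$ is a child of $b$, then $U_{b'}-U_b$ is supported in $\operatorname{supp}b$. Its Hessian is bounded by $C\kappa_k$ and has Lipschitz constant at most $C\kappa_km^k$. Put $\tilde\kappa_k=\sum_{i\le k}m^{i-k}\kappa_i$, so that $(\tilde\kappa_k)\in\ell^2$. Summing over the ancestors of $b$ gives

$$|D^2U_b-Z(b)|\le C\tilde\kappa_k\ \text{ on }\operatorname{supp}b,\qquad|Z(b')-Z(b)|\le C\tilde\kappa_k.\tag{7}$$

Choose a random descending sequence of blocks, passing from $b$ to a child $b'$ with probability $\int b'/\int b$. If $b_1,b_2,\dots$ are the children of $b$, the symmetry $\int b_iD^2b_l=\int b_lD^2b_i$ gives

$$\sum_i\int b_i\,D^2\Big(\sum_{l<i}b_l+\frac{b_i}2\Big)=\frac12\int b\,D^2b.$$

Thus $Z$ is a martingale along this sequence, and by (7) it is bounded in $L^2$. By Doob's inequality there is $\Lambda$ such that $\sup|Z|\le\Lambda$ with probability at least $3/4$.

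Call $b$ *good* if $|Z|\le\Lambda$ for $b$ and all its ancestors. For good $b$, the Hessians of $U_b$ and $U_b+b$ are uniformly bounded on $E^d$. To see this at a point $x\in\operatorname{supp}B$, apply (7) to the last block, among $b$ and its ancestors, whose support contains $x$. The next step towards $b$ changes the Hessian at $x$ by at most $C\kappa_0$, and later steps do not change it.

The functions $U_b$ and $U_b+b$, for good $b$, are totally ordered. Label each by its integral divided by $v_0$. A nonnegative function with a given Lipschitz constant and a small integral is uniformly small, so the dependence on the label is uniformly continuous. Extend it to the closure of the set of labels, and linearly over the complementary intervals. This defines $u_s$.

The good blocks of generation $k$ with $H\ge\varepsilon_k/8$ correspond to intervals of length at most $v_k/v_0$, which cover at least half of $[0,1]$. By (6), $\bar\rho(\delta)\ge c\varepsilon_k$ whenever $\delta\ge v_k/v_0$. For small $\delta$, take the first such $k$. Then $\delta<v_{k-1}/v_0\le m^{-(k-1)}$, and

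$$\frac{\bar\rho(\delta)^p}\delta\ge c\,\frac{\varepsilon_{k-1}^p}{v_{k-1}}=c\,\kappa_{k-1}^{d/2}\ge c\,\psi(\delta).$$

This proves (iv) for $n\le4$ and completes the proof of Theorem 1.

## 3. RATE OF STABILITY FOR SMOOTH CONSTRAINTS

Smoothness in $x$ improves the rate, although nothing beyond continuity is required in $t$.

THEOREM 2. *Assume* (A1)–(A4). *Suppose that the partial derivatives of $g_t(x)$ in $x$ up to order $r=\lfloor(n+3)/2\rfloor$ exist and are continuous on $E^n\times T$. Then for almost every $s\in J$:*

(i) *$\rho(s,\delta)=O(\delta^{1/k_n})$ as $\delta\to0$;*

(ii) *if $n\le6$, the Mangasarian–Fromovitz condition holds on all of $X(s)$: there is $x_0$ such that $\langle\nabla g_t(x),x_0-x\rangle<0$ whenever $x\in X(s)$ and $g_t(x)=s$.*

*For every $n\ge7$ there is such a system, with $J=[0,1]$, for which $\rho(s,\delta)\ge c\,\delta^{1/k_n}$ and the Mangasarian–Fromovitz condition fails at every level $s\in J$. It consists of strictly quasiconvex polynomials of degree at most $k_n$ and satisfies Slater's condition.*

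For odd $k$, the symbol $a^{1/k}$ denotes the real root, whatever the sign of $a$. The main step is the next lemma. It exploits the fact that this root is far from additive.

LEMMA 3. *Let $k\ge3$ be odd, $n\le2k$, and let every $g_t$ be quasiconvex and of class $C^{k+1}$. Let $L$ be the set of levels $s$ for which there exist $x_s\in X(s)$, $t\in T$ and $a_s\ne0$ with*

$$g_t(x_s+y)=s+\langle a_s,y\rangle^k+O(|y|^{k+1}).$$

*Then $L$ has measure zero.*

PROOF. Fix $s\in L$. Write $g=g_t$, $a=a_s$ and $e=a/|a|^2$. For small $\tau\ne0$,

$$(g(x_s+\tau e)-s)^{1/k}=\tau+O(\tau^2),\qquad\nabla g(x_s+\tau e)=k\tau^{k-1}(a+O(\tau)).$$

Given a small $y\ne0$, choose $\tau\ne0$ with $C_1|y|^2\le\langle a,y\rangle-\tau\le2C_1|y|^2$. If $C_1$ is large and $C_1|y|\le1$, then $\langle\nabla g(x_s+\tau e),y-\tau e\rangle>0$. Quasiconvexity gives $g(x_s+y)\ge g(x_s+\tau e)$. Since $g(x_{s'})\le s'$, we obtain

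$$(s'-s)^{1/k}\ge\langle a_s,x_{s'}-x_s\rangle-C_s|x_{s'}-x_s|^2\tag{8}$$

for all $s'\in L$ with $|x_{s'}-x_s|\le1/C_s$, where $C_s$ depends on $s$.

Put $\eta=1/2000$. Split $L$ into countably many parts, on each of which $C_s$ is bounded, $a_s$ is close to a fixed nonzero vector, and $x_s$ and $s$ vary as little as is needed below. It suffices to show that one part, again called $L$, has outer measure zero. After a linear change of variables we may write

$$x_s=(\xi_s,z_s)\in E^d\times R,\qquad a_s=\lambda_s(b_s,1),\qquad|b_s|\le1,\quad|\lambda_s^{-1}-1|\le\eta.$$

For $s<s'$ in $L$, put $\sigma=(s'-s)^{1/k}$, and let $\Delta$ now denote the increment from $s$ to $s'$. Applying (8) in both directions gives

$$\Delta z+\langle b_s,\Delta\xi\rangle\le(1+\eta)\sigma+C|\Delta x|^2,\qquad\Delta z+\langle b_{s'},\Delta\xi\rangle\ge(1-\eta)\sigma-C|\Delta x|^2.$$

As $|\Delta x|$ is small, it follows that $|\Delta x|\le4\sigma+4|\Delta\xi|$. As $\sigma$ is small, $C|\Delta x|^2\le\eta\sigma+C'|\Delta\xi|^2$. Replace $z_s$ by $z_s-C'|\xi_s|^2$ and $b_s$ by $b_s+2C'\xi_s$. This removes the quadratic terms:

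$$\Delta z+\langle b_s,\Delta\xi\rangle\le(1+2\eta)\sigma,\qquad\Delta z+\langle b_{s'},\Delta\xi\rangle\ge(1-2\eta)\sigma.\tag{9}$$

In particular $\langle\Delta b,\Delta\xi\rangle\ge-4\eta\sigma$. With Minty's variable $\zeta_s=\xi_s+b_s$ (see [10]), this becomes

$$|\Delta\xi|^2+|\Delta b|^2\le|\Delta\zeta|^2+8\eta\sigma.\tag{10}$$

Fix a positive integer $l$ and put $h=4^{-l}/10$. Divide $L$ into at most $C4^{ld}$ classes, on each of which $\zeta_s$ varies by at most $h$. Let $s_1<s_2<s_3$ lie in one class, and write $\sigma_{ij}=(s_j-s_i)^{1/k}$. Add the second inequality in (9) for the pairs $(1,2)$ and $(2,3)$, and subtract the first for the pair $(1,3)$. By (10),

$$\begin{aligned}(1-2\eta)(\sigma_{12}+\sigma_{23})-(1+2\eta)\sigma_{13}&\le\langle b_2-b_1,\xi_2-\xi_1\rangle+\langle b_3-b_1,\xi_3-\xi_2\rangle\\&\le2h^2+16\eta\sigma_{13}.\end{aligned}$$

Hence $\sigma_{12}+\sigma_{23}-\sigma_{13}\le2h^2+22\eta\sigma_{13}$. On the other hand, $\sigma_{13}^k=\sigma_{12}^k+\sigma_{23}^k$ and $k\ge3$ imply that the left side is at least $\frac23\min\{\sigma_{12},\sigma_{23}\}$. Therefore

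$$\min\{\sigma_{12},\sigma_{23}\}\le3h^2+\sigma_{13}/32.$$

Suppose that a subset of a class has diameter at most $D^k$, where $D\ge16^{-l}$. The last inequality shows that each of its points is within $(D/16)^k$ of its infimum or its supremum. Start with $D=1$ and repeat this $l$ times. The class is then covered by $2^l$ intervals of length $16^{-lk}$.

The outer measure of $L$ is thus at most

$$C\,4^{l(n-1)}\,2^l\,16^{-lk}=C\,2^{l(2n-4k-1)}\le C2^{-l}.$$

Let $l\to\infty$. ∎

PROOF OF THEOREM 2, (i) AND (ii). Take a level $s$ which satisfies Theorem 1(i) and avoids the null sets of Lemma 3 for all odd orders $j$ with $3\le j<r$ and $n\le2j$. Since $\max_tg_t$ is continuous, (A4) gives a ball, with centre $x_0$ and radius $r_0$, contained in $X(s-\delta_0/2)$. Write $x^\tau=x+\tau(x_0-x)$.

Let $x\in X(s)$ and $g_t(x)=s$. For small $\tau>0$ put $\delta=(r_0\tau)^p$. There is $x'\in X(s-\delta)$ with $|x-x'|\le r_0\tau$. Then $x^\tau$ is a convex combination of $x'$ and a point of the ball, so

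$$g_t(x^\tau)\le s-(r_0\tau)^p.$$

Since $r>p$, the Taylor expansion of $g_t(x+y)-s$ has a first nonzero homogeneous term $P(y)$, of some degree $j<r$.

The polynomial $P$ is the limit of $\tau^{-j}(g_t(x+\tau y)-s)$ as $\tau\downarrow0$. So it is quasiconvex, and $P\le0$ on a ball around $x_0-x$. Thus $P(y)<0$ for some $y$. If $j$ were even, then $P(\pm y)<0=P(0)$ would contradict quasiconvexity. Hence $j$ is odd, and $P$ is also quasiconcave.

The set $\{P\le1\}$ and its complement are therefore convex, so this set is a half-space $\{\langle a,y\rangle\le1\}$. By homogeneity $P(y)=\langle a,y\rangle^j$ (compare [1]). Since $P\le0$ near $x_0-x$, we have $\langle a,x_0-x\rangle<0$.

By the choice of $s$, either $j=1$ or $n\ge2j+1$. So $j\le k:=k_n$. For $n\le6$ this means $j=1$, which proves (ii).

In general, the continuous function

$$(x,t)\mapsto\max_{1\le j\le k}\Big|\frac{d^j}{d\tau^j}g_t(x^\tau)\Big|_{\tau=0}\Big|$$

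is positive on $\{(x,t):x\in X(s),\ g_t(x)=s\}$. This set is the intersection of the nested compact sets

$$K_\delta=\{(x,t):x\in X(s+\delta),\ g_t(x)\ge s-\delta\}.$$

So the function has a positive lower bound on $K_{\delta_1}$ for some $\delta_1>0$. Taylor's formula and the equivalence of norms on polynomials of degree at most $k$ give $c,\tau_0>0$ such that

$$\max_{0\le\tau'\le\tau}|g_t(x^{\tau'})-g_t(x)|\ge c\tau^k,\qquad(x,t)\in K_{\delta_1},\quad0<\tau\le\tau_0.\tag{11}$$

Let $\delta$ be small, $x\in X(s+\delta)$ and $\tau=(3\delta/c)^{1/k}$. Suppose that $g_t(x^\tau)>s-\delta$ for some $t$. Since $g_t(x_0)\le s-\delta$, quasiconvexity gives $s-\delta<g_t(x^{\tau'})\le s+\delta$ for all $\tau'\in[0,\tau]$. This contradicts (11). Hence $x^\tau\in X(s-\delta)$, and $\rho(s,\delta)\le C\delta^{1/k}$. ∎

The last assertion of Theorem 2 is established by the following example.

EXAMPLE 3. Let $k\ge3$ be odd and $n\ge2k+1$. For $t\in\{0,1\}^{\mathbb N}$ put $s(t)=\sum_{m\ge1}t_m2^{-m}$. Call the positions $m_j=5kj^2$, $j\ge1$, *vertical*, and all others *horizontal*. Split $s=s_V+s_H$ accordingly. Here $\Delta$ denotes the increment from $t$ to $t'$. We shall use the inequality

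$$|(a+b)^{1/k}-a^{1/k}|\le2|b|^{1/k}.\tag{12}$$

*Horizontal digits.* Assign the horizontal positions cyclically to the first $2k$ coordinates of $E^d$. Let $i_1<i_2<\dots$ be the positions assigned to one coordinate, and put $\gamma_l=2^{-i_l/(2k)}$. Counting the horizontal and vertical positions before $i_l$, we find

$$i_l\ge2k(l-1)+\big\lfloor\sqrt{l/(5k)}\big\rfloor.$$

Hence $\sum2^l\gamma_l<\infty$, and the numbers $R_l=\sum_{j\ge l}2^{j-l}\gamma_j$ are finite and tend to zero. Define this coordinate of $\xi(t)\in E^d$ as $\sum_lt_{i_l}(R_l-R_{l+1})$. Set any remaining coordinates equal to zero.

Since $R_l-2R_{l+1}=\gamma_l$, we have $|\Delta\xi|\ge2^{-m/(2k)}$, where $m$ is the first horizontal position at which $t$ and $t'$ differ. Also $|\Delta s_H|\le2^{1-m}$. By (12),

$$|(\Delta s)^{1/k}-(\Delta s_V)^{1/k}|\le4|\Delta\xi|^2.\tag{13}$$

*Vertical digits.* Put $D_j=2^{-m_j/k}=2^{-5j^2}$ and

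$$\lambda_j(t)=2+\sum_{1\le i<j}(2t_{m_i}-1)4^{-i},\qquad\lambda(t)=\lim_j\lambda_j(t),\qquad z(t)=\sum_j\frac{t_{m_j}D_j}{\lambda_j(t)}.$$

All the numbers $\lambda_j,\lambda$ lie in $[5/3,7/3]$. We claim that

$$\lambda(t)\,\Delta z\le(\Delta s_V)^{1/k}.\tag{14}$$

This is trivial if all vertical digits agree. Otherwise let $m_j$ be the first vertical position at which they differ, and put $\epsilon=t'_{m_j}-t_{m_j}=\pm1$. Then $\lambda_j(t)=\lambda_j(t')$ and $\epsilon(\lambda(t)-\lambda_j(t))\le-\frac23\,4^{-j}$. Estimating the tails, with the help of (12), gives

$$\lambda(t)\Delta z\le\epsilon D_j-\tfrac27\,4^{-j}D_j+3D_{j+1},\qquad(\Delta s_V)^{1/k}\ge\epsilon D_j-4D_{j+1}.$$

Since $D_{j+1}=2^{-10j-5}D_j$, (14) follows.

*The system.* For $x=(\xi,y)\in E^d\times R$ put

$$\ell_t(x)=\lambda(t)\big(y-z(t)+6\langle\xi(t),\xi\rangle-3|\xi(t)|^2\big),\qquad g_t(x)=s(t)+\ell_t(x)^k.$$

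The coefficients are continuous in $t$. Each $g_t$ is a strictly increasing function of an affine function, so it is quasiconvex and strictly quasiconvex. Let $x(t)=(\xi(t),\,z(t)-3|\xi(t)|^2)$. By (13) and (14),

$$\ell_t(x(t'))=\lambda(t)(\Delta z-3|\Delta\xi|^2)\le(\Delta s)^{1/k}.$$

That is, $g_t(x(t'))\le s(t')$ for all $t,t'$.

The point $x_0=(0,-y_0)$, with $y_0$ large, satisfies $g_t(x_0)\le-1$ for all $t$. Add one isolated index with the constraint function $|x|^2-C$, where $C$ is so large that this function is at most $-1$ at $x_0$ and at every $x(t)$. Then (A1)–(A4) and Slater's condition hold with $J=[0,1]$ and $\delta_0=1$.

Every $s\in[0,1]$ equals $s(t)$ for some $t$. The point $x(t)$ lies in $X(s)$ and $\ell_t(x(t))=0$. So $g_t$ is active there with zero gradient, and the Mangasarian–Fromovitz condition fails. Finally, $\ell_t\le-\delta^{1/k}$ on $X(s-\delta)$, and the gradients of the $\ell_t$ are bounded. Hence $\rho(s,\delta)\ge c\,\delta^{1/k}$. The choice $k=k_n$ completes the proof of Theorem 2.

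## 4. CONCLUSION

For bounded feasible sets and almost every level, Theorems 1 and 2 turn the convergence proved in [8] into estimates with the best exponents, without strict quasiconvexity. For convex constraints, Slater's condition already gives a Lipschitz estimate [12]. Example 3 shows that for quasiconvex cubics in seven variables such an estimate can fail on a whole interval of levels.

Regularity at almost every right-hand side is known for finitely many smooth constraints [13] and for finite definable systems [6]. The Sard theorems of [3], [4] cover countable compact index sets, and index sets built from manifolds with jointly smooth data. Theorem 2 requires no structure of $T$ beyond compactness, and it identifies the dimensions in which quasiconvexity can replace such structure. The coding of digits in Example 3 is in the spirit of Whitney [14]. The vertical digits are what make the dimension $n=2k+1$ attainable.

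For continuous constraints, the closest estimate we know is the mean width inequality of Longinetti, Manselli and Venturi [9, Prop. 3.3]. It implies $\rho(s,\delta)=O(\delta^{1/n})$ almost everywhere. Nested convex sets of infinite total length were constructed in [5] and [2], and Example 1 is related to these constructions. The exponent $q_2=4$ is the one found by Naor and Young [11] for surfaces in the Heisenberg group. Their work suggested both the method of Lemma 1 and the square-summable accumulation of curvature in Example 2.

In particular, put

$$\gamma_n=\frac{\min\{n-1,4\}}{2(n+1)}.$$

By Theorem 1, the bound $\bar\rho(\delta)\ge c\,\delta^{2/(n+1)}(\log1/\delta)^{-\gamma}$ for all small $\delta$ is possible when $\gamma>\gamma_n$ and impossible when $\gamma<\gamma_n$. For $n\ne5$ it is also impossible when $\gamma=\gamma_n$. We have not decided the borderline case for $n=5$.
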